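# Tracking Demand Drift with Few Price Changes: Minimax Regret up to Constant Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller whose revenue curve drifts must keep experimenting, and every experiment is a price change. The source paper (Lemma and Detective, 2026) models the curve as a drifting element of a squared-exponential RKHS with variation budget $V$. It states a dynamic regret bound of $\tilde O(T^{2/3}V^{1/3})$ for a rule that may reprice in each of $T$ periods. We sharpen this bound and determine the cost of limiting repricing. With at most $S$ price changes, the minimax regret is

$$\Theta\!\left(\frac{VT}{S}\cdot\frac{\log(S/V)}{\log\log(S/V)}\right)$$

for all $V\ge1$ and $16V\le S\le T^{1/3}V^{2/3}$, and somewhat beyond. No logarithmic factors are hidden. For larger caps our upper and lower bounds differ by at most a factor of order $(\log\log T)^{1/3}$, and the regret falls to $O(T^{2/3}(V\log(T/V))^{1/3})$. The policy never restarts: it keeps a hierarchy of estimates and refreshes them at different frequencies. A deterministic companion policy gives a high-probability guarantee even when the market reacts to the posted price.

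**Table of Contents.** 1. Introduction. 2. Related work. 3. Model. 4. Algorithm. 5. Theory I (confidence). 6. Theory II (dynamic regret). 7. Extensions. 8. Discussion and limitations.

## 1 Introduction

Demand often moves faster than a firm can reprice. Competitors and platform rules shift the revenue curve continually, while menu costs, approval procedures and customer goodwill limit how often the posted price can change. Each permitted change then has two competing uses: moving to a price believed to be better, or checking whether an abandoned price has become attractive again.

The source paper offers a natural model for this problem. Expected revenue is smooth in price, its cumulative movement is bounded, and performance is measured against the best price in each period. Its main theorem states that sliding-window GP-UCB with window $W$ has regret $\tilde O(T\sqrt{\Gamma_W/W}+V_TW)$, where $\Gamma_W$ is the information gain and $V_T$ the total variation. Limited repricing is discussed there only informally.

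Logarithmic factors carry the economic content of this question. A clairvoyant seller with $S$ price changes loses at most $2VT/S$. A bound of $\tilde O(VT/S)$ for a learning seller therefore does not reveal whether ignorance of demand costs anything.

Our main contribution is a characterization up to constant factors. At accuracy $\epsilon$, the price interval behaves like $\log(1/\epsilon)/\log\log(1/\epsilon)$ separate alternatives. The seller needs that many price changes, up to a constant, for every $\epsilon$ of drift, and that many suffice. The same policy improves the logarithmic factor in the regret when repricing is free.

The scope is that of the source paper: one product, a known kernel, and a known budget for tuning. When the cap is loose enough that noise is the main obstacle, our bounds remain a factor $(\log\log T)^{1/3}$ apart.

## 2 Related work

We draw on three literatures: nonstationary kernel bandits, sharp rates for the squared-exponential kernel, and learning with few action changes.

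The variation-budget framework, and the block construction in our lower bounds, follow Besbes, Gur and Zeevi (2014); Keskin and Zeevi (2017) study parametric pricing under drift. For sliding-window GP-UCB, Zhou and Shroff (2021) prove $\tilde O(T^{3/4}V^{1/4})$ under an RKHS-norm budget. Hong, Li and Tewari (2023) reach $\tilde O((\Gamma_TV)^{1/3}T^{2/3})$ without knowing $V$. Iwazaki and Takeno (2025) reach the same exponents by randomly permuted elimination. Both methods may change action in nearly every period. Iwazaki and Takeno also prove a lower bound of order $T^{2/3}V^{1/3}(\log T)^{1/6}$ in one dimension; see also Cai and Scarlett (2025).

We do not rely on the source paper's proof sketch. After a single jump of size $v$, its bias terms $\Delta_{t,W}$ sum to order $vW^2$, whereas the sketch uses $vW$.

In the stationary problem, Iwazaki (2026) introduced hard instances of polynomial degree $\log T/\log\log T$ on the sphere. On an interval, Ma and Scarlett (2026) place the minimax regret between the orders $\sqrt{T\log T/\log\log T}$ and $\sqrt{T\log^2T/\log\log T}$. Section 7 lowers the latter to $\sqrt{T\log T}$. That section treats drift as misspecification, as do Hu et al. (2026). Maran and Szepesvári (2026) study how kernel methods amplify misspecification.

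Limits on action changes in stationary markets are studied by Cheung, Simchi-Levi and Wang (2017) and Simchi-Levi and Xu (2019). Elimination with $O(\log\log T)$ batches appears in Cesa-Bianchi, Dekel and Shamir (2013) and, for kernels, in Li and Scarlett (2022). Restarting such a method gives the exponents of our rate, and we claim no novelty for those. Matching bounds require avoiding the cost of each restart, and proving a lower bound that holds even with exact observations.

Three further ideas are borrowed. Our holding times follow inverse-gap weighting (Abe and Long, 1999). The refresh schedule is in the spirit of sparse grids and multilevel Monte Carlo (Giles, 2008). Building meshes from Bernstein inequalities is standard in approximation theory (e.g., Vianello, 2013).

## 3 Model

In period $t=1,\dots,T$ the seller posts $p_t$ and observes $y_t=f_t(p_t)+\xi_t$. After rescaling price and revenue, we may take $p_t\in[-1,1]$ and write the source paper's assumptions as follows. Here $k(p,p')=e^{-(p-p')^2/(2\ell^2)}$ and $\|\cdot\|$ is the supremum norm on $[-1,1]$.

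- **(H1)** $\|f_t\|_{\mathcal H_k}\le 1/2$ for every $t$.
- **(H2)** Given the past and $p_t$, the noise $\xi_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma>0$.
- **(H3)** $V_T:=V[1,T]\le V$, where $V[s,t]:=\sum_{r=s+1}^t\|f_r-f_{r-1}\|$.

Except in Section 7(i), the sequence $(f_t)$ is fixed in advance. The *gap* of $p$ at time $t$ is $\max f_t-f_t(p)$, which is at most $1$. We track regret and the number of price changes:

$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\max f_t-f_t(p_t)\big),\qquad N_T=\sum_{t=2}^T\mathbf 1\{p_t\ne p_{t-1}\}.$$

Let $\mathcal R(T,V,S)$ be the infimum, over randomized policies that always satisfy $N_T\le S$, of the worst-case expected regret under (H1)–(H3). The positive constants $c,C$, and those implicit in $\asymp$, depend only on $(\ell,\sigma)$.

Define

$$K(x)=\frac{\log x}{\log\log x}\quad(x\ge16),$$

and $K(x)=K(16)$ for smaller $x$. This function is nondecreasing, and $K(x^a)\asymp K(x)$ for each fixed $a>0$. For $x\ge16$ we have $K(x)\le\sqrt x$ and $\frac12\log x\le K(x)\log K(x)\le\log x$.

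Finally, put $w(p)=e^{-p^2/(2\ell^2)}$. Since $k(p,p')=w(p)w(p')\sum_j(pp')^j/(\ell^{2j}j!)$, the RKHS consists of the functions

$$f(p)=w(p)\sum_{j\ge0}a_jp^j,\qquad \|f\|_{\mathcal H_k}^2=\sum_{j\ge0}a_j^2\,\ell^{2j}j!<\infty. \tag{1}$$

## 4 Algorithm: multilevel refreshing of the revenue curve

**Polynomial surrogates.** The policy works with polynomials, and two facts about them determine how many prices it must test.

**Lemma 4.1.** *For $0<\epsilon\le1/16$ there is an integer $n=n(\epsilon)$, with $4\le n\asymp K(1/\epsilon)$, such that each $f_t$ is uniformly within $\epsilon^2$ of a polynomial $F_t$ of degree at most $n$.*

*Proof.* By (1) and Cauchy–Schwarz, $f_t$ extends to an entire function with $|f_t(z)|\le e^{|z|^2/\ell^2}$. Cauchy's estimates on $|z|=\sqrt n\ge2$ bound the degree-$n$ Taylor remainder on $[-1,1]$ by $e^{n/\ell^2}n^{-n/2}$. This is at most $\epsilon^2$ for $n=\lceil CK(1/\epsilon)\rceil$. ∎

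**Lemma 4.2.** *Let $A\subseteq[-1,1]$ be a union of at most $n$ disjoint closed intervals, possibly points, and let $\zeta>0$. Then $A$ can be cut into at most $(1+\pi/\zeta)n$ closed intervals, on each of which every polynomial $P$ of degree at most $n$ oscillates by at most $\zeta\max_A|P|$.*

*Proof.* Let $A'$ be the union of the nondegenerate intervals. If it is nonempty, let $\omega$ be the density of its equilibrium probability measure. The Bernstein inequality of Baran and Totik (see Totik, 2001) states that $|P'(p)|\le\pi n\,\omega(p)\max_{A'}|P|$ in the interior of $A'$. Cut each interval into as few pieces as possible of equilibrium mass at most $\zeta/(\pi n)$, and integrate. Isolated points form their own pieces. ∎

**One refresh.** Fix $\epsilon$, let $n=n(\epsilon)$, and put $\kappa=300$. A refresh has a scale $\rho$ with $\kappa^4\le\rho<1/\epsilon$, and we write $\bar\rho=\kappa^4\rho$. Its input is a polynomial $g$ of degree at most $n$. Define the estimated gap and a tolerance by

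$$G=\max g-g,\qquad u(p)=\frac1\kappa\Big(\epsilon\rho+\frac{G(p)}{\rho}\Big),\qquad u_0=\frac{\epsilon\rho}{\kappa}.$$

Distances are measured by $\operatorname{dist}(p,p')=|\arccos p-\arccos p'|$.

1. *Form cells.* The set $A=\{G\le\epsilon\bar\rho^2\}$ has at most $n$ components. Apply Lemma 4.2 to it with $\zeta=\kappa^{-5}$. Cut $[-1,1]$ at the endpoints of the resulting pieces and wherever $\arccos p$ is a multiple of $1/(n\sqrt\rho)$. Call the resulting closed intervals *cells*.

2. *Choose probes.* In each cell, let $x_1$ minimize $G$, and put $r_1=1/(n\rho)$. Given $r_j$, let $x_{j+1}$ minimize $G$ among points of the cell at distance at least $2r_j$ from $x_1$. Put $r_{j+1}=\operatorname{dist}(x_{j+1},x_1)$. Stop when no such point exists.

3. *Post the probes.* Let $M$ be the total number of probes and $L=\log(M\rho^2)$. Hold each probe $x$ for $\lceil 2\sigma^2L/(u_0u(x))\rceil$ consecutive periods, and record its average revenue $\bar y(x)$.

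4. *Interpolate.* For a price $p$, fix a cell containing it and take the first $j$ with $\operatorname{dist}(p,x_1)<2r_j$. If $j=1$, set $\mathcal Lh(p)=h(x_1)$. Otherwise let $\mathcal Lh(p)$ be the value at $p$ of the function, affine in $\arccos p$, that agrees with $h$ at $x_1$ and $x_j$. Put $\tilde f=g+\mathcal L(\bar y-g)$.

5. *Refit.* Output a polynomial $g'$ of degree at most $n$ that minimizes $\sup_p\big(|g'(p)-\tilde f(p)|-45u(p)\big)_+$.

The last minimum exists because the objective is continuous and coercive on a finite-dimensional space. Ties are broken by a fixed measurable rule.

**The schedule.** Given a window $W$, set

$$\rho_q=\kappa^{4q},\qquad \tau_q=\kappa^{3(q-1)},\qquad Q=\min\{q\ge1:\epsilon\rho_q\ge1\}.$$

Draw $U$ uniformly from $\{0,\dots,W-1\}$ and post any fixed price for $U$ periods. Divide the remaining time into cycles of length $W$, numbered $0,1,2,\dots$. Every cycle opens with one slot for each level $q=Q-1,\dots,1$, in that order, of length $\lfloor W/\rho_q\rfloor$.

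Level $q$ uses its slot only in cycles whose number is divisible by $\tau_q$. It then runs a refresh at scale $\rho_q$, taking as input the latest output of level $q+1$. The output becomes available at the end of the slot. Level $Q$ always reports the zero polynomial. Whenever no probe is running, the seller posts a fixed maximizer of the latest level-1 output, or the initial price if there is none yet.

## 5 Theory I: confidence bands that survive drift

**Intuition: infer drift from prices that are cheaper to test.** Precise measurement is affordable only where the gap is small. Step 2 ensures that the estimate at $p$ uses only probes whose estimated gap is no larger than that of $p$. Because the interpolation is linear, about $n\sqrt\rho$ probes remove all but a fraction $O(1/\rho)$ of the accumulated drift, however large that drift is.

Write $\Delta_t=\max F_t-F_t$. Call $g$ **$(\rho,E)$-accurate at $t$** if

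$$|g(p)-F_t(p)|\le\epsilon\rho+\frac{\Delta_t(p)}{\rho}+E\qquad\text{for all }p .$$

If this holds with $\rho\ge2$, and $a=\epsilon\rho+E$, then $|\max g-\max F_t|\le a$. Hence $|G-\Delta_t|\le2a+\Delta_t/2$, and

$$\Delta_t\le2G+4a,\qquad G\le\tfrac32\Delta_t+2a. \tag{2}$$

**Proposition 5.1 (One refresh).** *There is a constant $C_0$ such that the following holds whenever $W\ge C_0\epsilon^{-2}\log(1/\epsilon)$. Run a refresh at scale $\rho$ in a slot of length $\lfloor W/\rho\rfloor$. Let $t$ be the last period of the slot and $v$ the variation within it. Suppose the input is $(\bar\rho,\bar E)$-accurate at a date $s$ no later than the start of the slot.*

*(a) There are $M\le Cn\sqrt\rho\log\rho$ probes, and they fit in the slot.*

*(b) The output is $(\rho,E)$-accurate at $t$, where*

$$E=41\bar E+\frac{5V[s,t]}{\rho}+10(v+z)+20\epsilon^2$$

*and $z\ge0$ has conditional mean at most $\epsilon/\rho$ given the history before the slot.*

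*(c) The regret of the probes is at most $C\epsilon W\sqrt\rho\log^2\rho+(W/\rho)(4\bar E+2V[s,t])$.*

*Proof.* **(a)** There are at most $Cn\sqrt\rho$ cells. Within a cell, the radii $r_j$ at least double and lie between $1/(n\rho)$ and $1/(n\sqrt\rho)$. This bounds $M$. Since $n\log n\le C\log(1/\epsilon)$,

$$ML\le C\log(1/\epsilon)\sqrt\rho\,\log^2\rho. \tag{3}$$

As $\epsilon\rho<1$, the probes last at most $CML/(\epsilon\rho)^2$ periods. This is at most $W/\rho$ when $C_0$ is large.

**(b)** Decompose $F_t-g=e+P$, where $e=F_s-g$ and $P=F_t-F_s$. Then $\|P\|\le D:=V[s,t]+2\epsilon^2$. We control the interpolation rule and then each source of error.

*The interpolation rule.* If $\mathcal Lh(p)$ uses $x_j$ with $j\ge2$, then $p$ was eligible when $x_j$ was chosen. So every probe $x$ used at $p$ satisfies $G(x)\le G(p)$, and hence $u(x)\le u(p)$. The coefficients are $1-\beta$ and $\beta$ for some $|\beta|<2$. They sum to $1$, and their absolute values sum to at most $5$.

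*The drift.* By the classical Bernstein inequality, the first two derivatives of $\theta\mapsto P(\cos\theta)$ are bounded by $nD$ and $n^2D$. The interpolation error is at most $2r_1nD$ if $j=1$, and at most $\frac12n^2D/(n\sqrt\rho)^2$ otherwise. Thus

$$|\mathcal LP-P|\le2D/\rho. \tag{4}$$

*The inherited error.* Accuracy of the input and (2) give

$$|e|\le2\epsilon\bar\rho+2G/\bar\rho+2\bar E.$$

On $A$ this is at most $4\epsilon\bar\rho+2\bar E$. By Lemma 4.2, $e$ oscillates by at most $4u_0+2\bar E$ on any cell inside $A$. On every other cell, $G\ge\epsilon\bar\rho^2$, so $|e|\le4G/\bar\rho+2\bar E\le4u+2\bar E$. In both cases, each probe $x$ used at $p$ satisfies $|e(x)-e(p)|\le8u(p)+4\bar E$. Therefore

$$|\mathcal Le-e|\le40u+20\bar E. \tag{5}$$

*The noise.* Let $\bar\xi(x)$ be the average noise at probe $x$, and set $z=\max_x(|\bar\xi(x)|-u(x))_+$. The probes and holding times are fixed before the slot. Conditionally on that history, (H2) gives, for $r\ge0$,

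$$\Pr\big(|\bar\xi(x)|>u(x)+r\big)\le2\exp\Big(-\frac{L(u(x)+r)^2}{u_0u(x)}\Big)\le2e^{-L}e^{-2Lr/u_0}.$$

Integrating over $r$ and summing over probes yields $\mathbb Ez\le Me^{-L}u_0/L\le\epsilon/\rho$. Moreover,

$$|\bar y(x)-F_t(x)|\le u(x)+z+v+\epsilon^2. \tag{6}$$

*Combining the errors.* We have $\tilde f-F_t=(\mathcal Le-e)+(\mathcal LP-P)+\mathcal L(\bar y-F_t)$. By (4)–(6),

$$|\tilde f-F_t|\le45u+E',\qquad E'=20\bar E+2D/\rho+5(z+v+\epsilon^2).$$

So $F_t$ has objective value at most $E'$ in Step 5, and the output satisfies $|g'-F_t|\le90u+2E'$.

It remains to express $u$ through the current gap. By (2) and $\Delta_s\le\Delta_t+2D$,

$$G\le\tfrac32\Delta_t+3D+2\epsilon\bar\rho+2\bar E.$$

Since $\bar\rho/\rho=\kappa^4\le\rho$, we get $\kappa u\le3(\epsilon\rho+\Delta_t/\rho+D/\rho+\bar E)$. As $270<\kappa$, substitution proves (b).

**(c)** By (2), the gap of a probe $x$ at any time in the slot is at most

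$$2G(x)+4\epsilon\bar\rho+2\epsilon^2+4\bar E+2V[s,t]\le6\kappa\rho\,u(x)+4\bar E+2V[s,t].$$

Charge $1$ for the first period of each probe. At most $2\sigma^2L/(u_0u(x))$ periods remain, in which the term $6\kappa\rho u(x)$ contributes at most $CL/\epsilon$. These charges total $CML/\epsilon$, which (3) bounds as claimed. The other two terms are paid for at most $W/\rho$ periods. ∎

## 6 Theory II: minimax regret under a cap on price changes

**Intuition: two series must converge together.** A refresh at scale $\rho$ costs about $n\sqrt\rho$ price changes and leaves a fraction $1/\rho$ of the drift uncorrected. We perform it once every $\rho^{3/4}$ cycles, roughly. Both the repricing rate and the loss from stale estimates then carry a factor $\rho^{-1/4}$, so both are summable over the levels.

**Theorem 6.1 (Minimax regret with limited repricing).** *Let $V\ge1$ and $16V\le S\le T$. Then*

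$$c\left[\frac{VT}{S}K\Big(\frac SV\Big)+T^{2/3}\Big(VK\Big(\frac TV\Big)\Big)^{1/3}\right]\le\mathcal R(T,V,S)\le C\left[\frac{VT}{S}K\Big(\frac SV\Big)+T^{2/3}\Big(V\log\frac TV\Big)^{1/3}\right].$$

*In particular,*

$$\mathcal R(T,V,S)\asymp\frac{VT}{S}\cdot\frac{\log(S/V)}{\log\log(S/V)}\qquad\text{whenever}\quad S\le S_0:=T^{1/3}V^{2/3}\,\frac{\log^{2/3}(T/V)}{\log\log(T/V)}.$$

Note that $S_0\ge T^{1/3}V^{2/3}$. We prove a guarantee for each window, then a lower bound, and finally tune the window.

**Proposition 6.2 (Guarantee for a given window).** *Let $0<\epsilon\le1/16$ and $C_0\epsilon^{-2}\log(1/\epsilon)\le W\le T$. The policy of Section 4 satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le C\big(\epsilon T+(1+V_T)W\big),\qquad N_T\le CK(1/\epsilon)\Big(\frac TW+\frac1\epsilon\Big)\quad\text{always}.$$

*Proof.* If $Q=1$, the price never changes and $T\le\kappa^4\epsilon T$, so assume $Q\ge2$. Complete the last cycle by setting $f_t=f_T$ for $t>T$. Level $q$ is refreshed in cycle $0$ and at most $T/(W\tau_q)$ further times.

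*Price changes.* A refresh accounts for at most $M+2$ changes. By Proposition 5.1(a) and $\kappa^{4(Q-1)}<1/\epsilon$,

$$N_T\le Cn\sum_{q<Q}q\kappa^{2q}\Big(1+\frac{T}{W\tau_q}\Big)\le Cn\Big(\frac1\epsilon+\frac TW\Big).$$

*Accumulated error.* The zero polynomial is $(\rho_Q,0)$-accurate at every date. When it is the input, take $s$ to be the first period of the slot. Otherwise take $s$ to be the last period of the slot that produced the input. Proposition 5.1(b) then assigns an error $E$ to every output, recursively.

Let $\Sigma_q$ be $\tau_q$ times the sum of the errors of all level-$q$ outputs, with $\Sigma_Q=0$. Each output of a level $q+1<Q$ serves as input at most $\kappa^3=\tau_{q+1}/\tau_q$ times. Summing over level-$q$ refreshes therefore gives

$$\tau_q\sum\bar E\le\Sigma_{q+1},\qquad \sum V[s,t]\le\kappa^3V_T. \tag{7}$$

These bounds also hold for $q=Q-1$, where $\bar E=0$ and the intervals $[s,t]$ are disjoint.

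Because $U$ is uniform, a given period lies in a level-$q$ slot with probability at most $1/\rho_q$. The curves are fixed in advance, so $\mathbb E\sum v\le V_T/\rho_q$. For each refresh, both $\mathbb Ez$ and $\epsilon^2$ are at most $\epsilon/\rho_q$.

Put $B=V_T+\epsilon T/W$. Using $\kappa^3\tau_q/\rho_q=\kappa^{-q}$ and $W\le T$, we obtain

$$\mathbb E\Sigma_q\le41\,\mathbb E\Sigma_{q+1}+15\kappa^{-q}V_T+\frac{30\epsilon}{\rho_q}\Big(\tau_q+\frac TW\Big)\le41\,\mathbb E\Sigma_{q+1}+60\kappa^{-q}B.$$

Since $41<\kappa$, iteration gives $\mathbb E\Sigma_q\le C\kappa^{-q}B$.

*Regret.* The initial wait and cycle $0$ cost at most $2W$. By Proposition 5.1(c) and (7), the later probes cost in expectation at most

$$C\sum_{q<Q}\Big[\epsilon Tq^2\kappa^{-q}+\frac{W}{\rho_q}\big(\mathbb E\Sigma_{q+1}+V_T\big)\Big]\le CWB.$$

In every other period the seller posts a maximizer of a level-1 output, dated $t$, that is at most $W$ periods old. By (2), its gap is at most $4(\epsilon\rho_1+E)+2\epsilon^2+2V[t,t+W]$. These periods cost at most $C\epsilon T+4W\Sigma_1+2WV_T$ in total, which has mean at most $CWB$. ∎

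**Why the factor $K$ cannot be removed.** The usual lower bound hides a small peak under observation noise. That argument fails under a tight cap, because a seller who holds each price for a long time measures it almost exactly. An analytic peak has nonzero tails, and one exact measurement may locate it. We instead hide the peak under a bounded random perturbation of the curve itself.

**Proposition 6.3 (Lower bounds).** *There are constants $\epsilon_0,c_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $V>0$ and $J=\min\{T,\lceil V/\epsilon\rceil\}$. Let the noise be i.i.d. $N(0,\sigma^2)$, and fix any policy.*

*(a) For some sequence satisfying (H1) and (H3), either $\mathbb E\,\mathrm{Reg}_T\ge c_0\epsilon T$ or $\mathbb EN_T\ge c_0JK(1/\epsilon)$. This also holds without noise.*

*(b) If $\epsilon^2T\le c_0JK(1/\epsilon)$, then $\mathbb E\,\mathrm{Reg}_T\ge c_0\epsilon T$ for some such sequence.*

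*Proof.* Let $d=\lfloor K(1/\epsilon)/2\rfloor$. Let $x_1,\dots,x_d$ be the zeros of the Chebyshev polynomial $\mathsf T_d$. The classical Hermite–Fejér polynomials

$$h_i(p)=(1-px_i)\Big(\frac{\mathsf T_d(p)}{d(p-x_i)}\Big)^2$$

have degree below $2d$. On $[-1,1]$ they satisfy $h_i\ge0$, $\sum_ih_i=1$ and $h_i(x_i)=1$.

For $a\in\mathbb R^d$ put $g_a=w\sum_ia_ih_i$, so that $\|g_a\|\le\|a\|_\infty$. By the Bernstein–Walsh inequality, a polynomial of degree at most $2d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2d}<6^d$ on the unit circle. Its coefficients obey the same bound. Hence (1) gives, for small $\epsilon_0$,

$$\|g_a\|_{\mathcal H_k}\le(Cd)^d\|a\|_\infty\le\|a\|_\infty/\epsilon.$$

Split the horizon into $J$ blocks with lengths between $T/(2J)$ and $2T/J$. On each block use an independently drawn curve whose coefficient vector has supremum norm at most $\epsilon/2$. Then (H1) holds and $V_T\le(J-1)\epsilon\le V$.

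Let $w_0=w(1)=\min w$. Say that a price $p$ *hits* index $i$ if $h_i(p)>w_0/2$. A price hits at most $2/w_0$ indices.

**(a) The instance.** Let $R=8/w_0$. Draw $I$ uniformly from $\{1,\dots,d\}$ and, independently, $X\in[-1,1]^d$ with density

$$\varphi(x)=\prod_{j=1}^d\tfrac{15}{16}(1-x_j^2)_+^2.$$

Put $a=X+Re_I$, with $e_I$ a coordinate vector, and use the curve $\epsilon g_a/(2R+2)$. We have $g_a(x_I)\ge7$, while $g_a(p)\le5$ if $p$ misses $I$. So every miss has gap at least $\epsilon/(R+1)$.

Let $m=\lfloor\beta d\rfloor$, for a small constant $\beta$ chosen below. We show that, with probability bounded away from zero, the first $m$ distinct prices in the block all miss $I$.

*What the seller learns.* Condition on the policy's random seed, all noise variables, and the earlier blocks. Each new distinct price is then a function of the values $\langle h(p),a\rangle$ at the previous ones, where $h=(h_1,\dots,h_d)$. If the block ends first, pad the list by repeating the last price.

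Apply Gram–Schmidt to the vectors $h(p)$, adding a measurably chosen orthogonal unit vector whenever one is dependent. This gives orthonormal vectors $o_1,\dots,o_m$ and values $Y_j=\langle o_j,a\rangle$, with $o_j$ a function of $Y_1,\dots,Y_{j-1}$. The first $m$ distinct prices are functions of $Y$.

For $y\in\mathbb R^m$, let $\Pi_y$ be the orthogonal projection onto the span of the corresponding $o_j$. Let $\mathcal A_y$ be the affine space $\{a:\langle o_j,a\rangle=y_j,\ j\le m\}$. Applying Fubini's theorem successively along $o_1,\dots,o_m$ shows that, given $I=i$, the density of $Y$ at $y$ is

$$\int_{\mathcal A_y}\varphi(a-Re_i)\,da=\int_{\mathcal A_y}\varphi(a-R\Pi_ye_i)\,da.$$

The equality holds because $e_i-\Pi_ye_i$ is parallel to $\mathcal A_y$.

Let $\mathbb E_0$ refer to the experiment in which $a=X$, with $I$ still uniform and independent. Write $\Pi=\Pi_Y$ and $Z=R\Pi e_I$. Let $\mathcal M$ be the event that all $m$ prices miss $I$. The density formula implies

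$$\Pr(\mathcal M)\ge\mathbb E_0\Big[\mathbf 1_{\mathcal M}\,\frac{\varphi(X-Z)}{\varphi(X)}\Big]. \tag{8}$$

*Bounding the ratio.* Put $b_j=1/(1-|X_j|)$. Direct integration gives $\mathbb Eb_j^2<5$ and $\mathbb E[b_j^2\mathbf 1\{b_j>r\}]\le8/r$. For $\psi(x)=2\log(1-x^2)$ we have

$$|\psi'(x)|\le\frac{2}{1-|x|},\qquad |\psi''(x)|\le\frac{4}{(1-|x|)^2}.$$

Let $\Psi=(\psi'(X_j))_{j\le d}$. If $\sum_jb_j^2Z_j^2\le1/4$, then $|Z_j|\le(1-|X_j|)/2$ for every $j$. Taylor's theorem then gives

$$\log\frac{\varphi(X-Z)}{\varphi(X)}\ge-|\langle\Psi,Z\rangle|-8\sum_jb_j^2Z_j^2\ge-|\langle\Psi,Z\rangle|-2. \tag{9}$$

Under $\mathbb E_0$, the index $I$ is independent of $(X,\Pi)$. Averaging over it,

$$\mathbb E_0\langle\Psi,Z\rangle^2=\frac{R^2}{d}\,\mathbb E_0\|\Pi\Psi\|_2^2\le20R^2.$$

The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $m\le\beta d$. Splitting according to whether $b_j>\beta^{-1/3}$,

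$$\mathbb E_0\sum_jb_j^2Z_j^2=\frac{R^2}{d}\,\mathbb E_0\sum_jb_j^2\Pi_{jj}\le9R^2\beta^{1/3}.$$

Also $\Pr_0(\mathcal M^c)\le2\beta/w_0$.

Choose $\beta$ so that $9R^2\beta^{1/3}\le1/20$ and $2\beta/w_0\le1/10$. By Markov's inequality, the three events

$$\mathcal M,\qquad |\langle\Psi,Z\rangle|\le10R,\qquad \sum_jb_j^2Z_j^2\le\tfrac14$$

hold together with $\Pr_0$-probability at least $1-\frac1{10}-\frac15-\frac15=\frac12$. By (8) and (9), $\Pr(\mathcal M)\ge c_1:=\frac12e^{-10R-2}$.

*Summing over blocks.* Take $\epsilon_0$ small enough that $\beta d\ge1$, so that $m\asymp K(1/\epsilon)$. On $\mathcal M$, either the block contains at least $m$ price changes or all its periods are misses. Hence

$$\frac{2J(R+1)}{\epsilon T}\,\mathbb E\,\mathrm{Reg}_T+\frac{\mathbb EN_T}{m}\ge c_1J.$$

Some realization of the curves satisfies the same inequality, and one of its two terms is at least $c_1J/2$. This proves (a).

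**(b)** This part is the standard change-of-measure argument. On a block of length $H$, use the curve $\frac\epsilon2wh_I$ with $I$ uniform, and condition on the past. Compare with the experiment in which the curve on this block is zero.

Since $\sum_ih_i^2\le1$, the Kullback–Leibler divergence from the zero experiment, averaged over $I$, is at most $\epsilon^2H/(8\sigma^2d)$. This is at most $1/8$ when $c_0$ is small. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

In the zero experiment the expected fraction of hits is at most $2/(w_0d)\le1/4$. So in the actual experiment at least half the periods are misses in expectation. Each miss has gap at least $\epsilon w_0/4$, and summing over blocks proves (b). ∎

**Choosing $W$: proof of Theorem 6.1.** For the upper bound, take a large constant $b$ and set

$$\epsilon=b\max\Big\{\frac VSK\Big(\frac SV\Big),\ \Big(\frac VT\log\frac TV\Big)^{1/3}\Big\},\qquad W=\Big\lceil\frac{\epsilon T}{V}\Big\rceil.$$

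If $\epsilon>1/16$, a constant price has regret at most $16\epsilon T$. Otherwise $1/\epsilon\le S/V\le T/V$. It follows that $W\le2\epsilon T/V\le T$ and $\epsilon^2W\ge b^3\log(1/\epsilon)$. Proposition 6.2 gives expected regret at most $C\epsilon T$, and

$$N_T\le CK(S/V)\,\frac V\epsilon\le\frac{CS}{b}\le S.$$

For the first term of the lower bound, take $\epsilon=b'K(S/V)V/S$ with $b'$ small. Then $1/\epsilon\ge\sqrt{S/V}/b'$, so

$$c_0JK(1/\epsilon)\ge\min\{c_0TK(1/b'),\ cS/b'\}>S.$$

The second alternative in Proposition 6.3(a) is therefore impossible.

For the second term, take $\epsilon=b'(VK(T/V)/T)^{1/3}$. Then $1/\epsilon\ge(T/V)^{1/6}/b'$, so $K(1/\epsilon)\ge cK(T/V)$. For small $b'$,

$$\frac{\epsilon^2T}{J}\le\max\Big\{\epsilon^2,\frac{\epsilon^3T}{V}\Big\}\le c_0K(1/\epsilon),$$

and Proposition 6.3(b) applies.

Finally, $K(x)/x$ is decreasing, and the two terms of the upper bound have the same order at $S=S_0$. So for $S\le S_0$ the first term dominates up to a constant. ∎

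**How the bound behaves across regimes.** Below $S_0$, repricing is the bottleneck, and even exact revenue observations would not improve the order of regret. At $S_0$ the policy already attains $O(T^{2/3}(V\log(T/V))^{1/3})$. Unlimited repricing can improve on this by at most a factor of order $(\log\log(T/V))^{1/3}$.

## 7 Extensions: reactive markets, menu costs, and constrained oracles

**(i) Reactive drift and high-probability guarantees.** The random delay $U$ offers no protection against a competitor who responds to the posted price. Suppose now that $f_t$ may be chosen after seeing the history and $p_t$, and that (H2) also holds conditionally on $f_t$. A deterministic policy then improves the source paper's bound for every window. The price is a factor $\log\log W$ in the number of changes per window.

**Theorem 7.1.** *For $16\le W\le T$ and $0<\delta\le1/2$, there is a deterministic policy with $N_T\le C(T/W)\log W$ such that, with probability at least $1-\delta$,*

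$$\mathrm{Reg}_T\le C\left(T\sqrt{\frac{\log W+K(W)\log(1/\delta)}{W}}+V_TW\right).$$

*The same bound holds in expectation, with $\mathbb EV_T$ in place of $V_T$.*

*Proof.* Let $n=n(1/W)$ and $\epsilon=\sqrt{n\log(n/\delta)/W}$. If $\epsilon>1/10$, a constant price suffices, so assume otherwise. Iterate $\gamma\mapsto2\gamma^{3/2}$ from $1$ until the value is at least $1/\epsilon$. List the values in decreasing order as $\gamma_0>\dots>\gamma_m=1$, so that $m\le C\log\log W$. Put $\lambda_r=\epsilon\gamma_r$ and $L_r=\log(n\gamma_r^2/\delta)$.

*The policy.* Restart every $W$ periods with $A_0=[-1,1]$. In stage $r=1,\dots,m$:

1. Apply Lemma 4.2 to $A_{r-1}$ with $\zeta=1/2$, and choose one probe in each of the at most $8n$ pieces.
2. Hold each probe for $H_r=\lceil2\cdot10^4\sigma^2L_r/\lambda_r^2\rceil$ periods.
3. Fit a polynomial $g_r$ of degree at most $n$ that minimizes the largest deviation from the probe averages. Let $\hat p_r$ maximize it on $A_{r-1}$.
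4. Set $A_r=\{p\in A_{r-1}:g_r(p)\ge g_r(\hat p_r)-\lambda_r\}$. If this set has more than $n$ components, replace it by $\{\hat p_r\}$.

After stage $m$, hold $\hat p_m$. A block has at most $8nm+1\le C\log W$ changes.

*Estimation.* On $A_{r-1}$, every polynomial of degree at most $n$ is bounded by twice its largest absolute value at the probes. For a completed stage, let $z_r$ be the positive part of the largest absolute average noise minus $\lambda_r/100$. Comparing $g_r$ with $F_t$ gives

$$\max_{A_{r-1}}|g_r-f_t|\le4\Big(\frac{\lambda_r}{100}+z_r+v\Big)+\frac5{W^2}\le\frac{\lambda_r}{20}+4(z_r+v), \tag{10}$$

where $v$ is the variation over any time interval containing both the stage and $t$.

Let $E$ be the variation within the block plus the sum of $z_r$ over its completed stages. Fix a period $t$ in the block and measure gaps under $f_t$.

*Stages with $\lambda_r\ge80E$.* Here the error in (10) is at most $\lambda_r/10$. We claim that $A_r$ retains every maximizer of $f_t$, and that its boundary points relative to $[-1,1]$ have gap at least $0.8\lambda_r$. Both statements hold for $A_0$.

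Assume them for $r-1$. Then $g_r(\hat p_r)-g_r$ is within $\lambda_r/5$ of the gap on $A_{r-1}$. So the maximizers pass the test in Step 4, and all points that pass have gap at most $1.2\lambda_r<0.8\lambda_{r-1}$. These points therefore avoid the boundary of $A_{r-1}$. The new boundary points are thus roots of the nonzero polynomial $g_r-g_r(\hat p_r)+\lambda_r$. There are at most $n$ of them, so no replacement occurs, and each has gap at least $0.8\lambda_r$.

*The remaining stages.* Their thresholds sum to at most $160E$. Let $t_r$ be the first period of stage $r$ and $v_r$ the variation within that stage. Since $\hat p_r\in A_r$, (10) gives

$$\max_{A_r}f_{t_r}\ge\max_{A_{r-1}}f_{t_r}-\lambda_r/10-8(z_r+v_r).$$

These losses sum to at most $24E$. Passing from $f_t$ through the successive $f_{t_r}$ and back costs at most $3E$. Hence $\max_{A_r}f_t\ge\max f_t-27E$ after every completed stage. By (10), every price in $A_r$ has gap at most $2\lambda_r+35E$. This also holds for $r=0$, since $\lambda_0\ge1$.

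*Summing.* The regret of a block is at most

$$\sum_r16nH_r\lambda_{r-1}+2\epsilon W+35EW\le C\epsilon W+35EW,$$

because $nH_r\lambda_{r-1}\le C\epsilon W(1+\log\gamma_r)\gamma_r^{-1/2}$. Integrating the sub-Gaussian tail gives $\mathbb Ez_r\le n\lambda_re^{-L_r}=\delta\epsilon/\gamma_r$. The sum of all $z_r$ over all blocks therefore has mean at most $4\delta\epsilon T/W$. Taking expectations, or applying Markov's inequality, completes the proof. ∎

**(ii) Menu costs.** Suppose each price change costs $\chi$, where $V\ge1$ and $(T/V)^{1/3}\le\chi\le T/(16V)$. Put $x=T/(\chi V)$. Then the minimax value of $\mathbb E[\mathrm{Reg}_T+\chi N_T]$ is

$$\Theta\big(\sqrt{\chi VT\,K(x)}\big).$$

To see this, take $\epsilon=b\sqrt{K(x)/x}$ for a constant $b$. Then $K(1/\epsilon)\asymp K(x)$, and both $\epsilon T$ and $\chi K(x)V/\epsilon$ have the stated order. For small $b$, Proposition 6.3(a) gives the lower bound. For large $b$, use a constant price if $\epsilon>1/16$, and otherwise apply Proposition 6.2 with $W=\lceil\epsilon T/V\rceil$. Its hypothesis holds because $x\le(T/V)^{2/3}$ implies $\epsilon^2W\ge b^3K(x)^{3/2}\ge C_0\log(1/\epsilon)$.

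**(iii) The constrained oracle.** The source paper also proposes comparison with an oracle that faces the seller's frictions. A clairvoyant with $S$ changes can split the horizon into $S+1$ nearly equal blocks and post the first optimal price of each. This loses at most $2VT/S$. Once $S/V$ exceeds a constant, that is less than half our lower bound. Theorem 6.1 then also holds against the best sequence of prices with at most $S$ changes. In this sense the factor $K(S/V)$ is the cost of not knowing demand.

## 8 Discussion and limitations

**The remaining gap.** We have not determined the exact order for caps much larger than $S_0$. The factor $(\log\log T)^{1/3}$ comes from controlling the noise at all probes simultaneously, which turns $n$ into $n\log n$.

**What the guarantees require.** Theorem 6.1 concerns expected regret, curves fixed in advance, and a known budget $V\ge1$. Theorem 7.1 covers high probability, reactive drift and smaller budgets, but we do not know whether its additional price changes are necessary. The lower bounds use the whole class (H1)–(H3) and impose no further demand structure, such as monotonicity.

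**Constants and computation.** We made no attempt to optimize the constants, and they are very large. We also do not bound the cost of computing the cells and fits, and we report no experiments. The results describe attainable rates rather than a system ready for deployment.

**Conclusion: takeaways and open problems.** When repricing is scarce, a seller should spend it on a few carefully placed tests, hold each for a time inversely related to its estimated loss, and reuse older knowledge of the curve's shape. The natural next questions are the exact rate for loose caps, the same precision when $V$ is unknown, and pricing with several products.
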